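\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\parskip\smallskipamount

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{\bf A deterministic limit for BitTorrent-like file-sharing networks with a growing number of chunks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kesidis, Konstantopoulos and Sousi proved a fluid limit for a swarm of order $N$ peers who download and swap the $n$ chunks of a file, with $n$ and the time horizon fixed. We give a quantitative version in which $n$ may grow with $N$. The horizon is of the order of a complete download, and is infinite if there are no arrivals or departures. Suppose that the fraction of seeds is bounded below, that the ratio of swap rate to download rate is bounded, and that the initial collections are deterministic or independent, with mean within $O(N^{-1/2})$ of the fluid initial state. Then the fluid limit holds in the original norm as soon as $N/2^n\to\infty$. Each bounded observable converges when $\log N\gg n^{4/5}\log 2n$. If the fluid initial state and the arrival rates are symmetric in the chunks, a swarm of size polynomial in $n$ suffices for observables. An example shows that the condition $N/2^n\to\infty$ is sharp, and that a power of $n$ is needed in the last statement.

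\medskip\noindent{\footnotesize{\em Keywords and phrases.} {\sc fluid limit, peer-to-peer networks, rate of convergence, linear stability}}

\noindent{\footnotesize{\em AMS subject classifications.} Primary {\sc 60F17, 90B15}; secondary {\sc 60J27}}
\end{abstract}

\section{Introduction}

In a BitTorrent swarm, a file is cut into chunks which peers copy from one another. A peer who holds the whole file is called a seed. Kesidis, Konstantopoulos and Sousi \cite{KKS} modelled a swarm by a Markov chain which counts the peers holding each possible collection of chunks. Their main theorem \cite[Theorem 1]{KKS} says that, when the number $n$ of chunks and the horizon $T$ are fixed and the scale $N$ of the swarm tends to infinity, the rescaled chain converges to the solution of an ordinary differential equation (ODE) in $2^n$ variables.

Files have many chunks, and this raises two difficulties. The number of variables can exceed the number of peers. Moreover, a peer needs $n$ transfers to obtain the file. So, if $\kappa$ is the rate of transfers, the horizons of interest have $\kappa T$ of order $n$.

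The usual error bounds are exponential in $\kappa T$. This is so for the Gronwall method of Kurtz \cite{Kurtz} and of Darling and Norris \cite{DN}. It is also so for the propagation of chaos estimates of Graham and M\'el\'eard \cite{GM} and of Paul, Pulvirenti and Simonella \cite[Corollary 2.3]{PPS}, although these do not depend on the number of types. Over a complete download, such bounds require $N\ge e^{cn}$, with $c$ proportional to $\kappa T/n$. Longer horizons can be reached once stability estimates for the limiting flow are available, as in Mischler and Mouhot \cite{MM} or, for a fixed finite set of types, Cohen and Huffman \cite{CH}. For the present ODE, Fogelklou, Konstantopoulos and Tucker \cite{FKT} studied the stability of equilibria. Related swarm models are analysed in \cite{MV,HZ}. We know of no earlier error bound for the model of \cite{KKS} which covers a complete download and is subexponential in $n$.

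In this paper we prove such bounds for swarms with a positive fraction of seeds and a bounded ratio of swap rate to download rate. We replace $e^{cn}$ by $\exp(O(n^{4/5}\log n))$ without any symmetry assumption, and by $n^{O(1)}$ when the fluid data are symmetric in the chunks. The first bound already gives the sharp condition $N/2^n\to\infty$ for convergence in the norm used in \cite{KKS}. The second justifies the ODE, for each observable, in swarms where almost every collection is held by nobody. The nearest analogue we know is the approximation of genetic crossover systems by populations of polynomial size, due to Rabani, Rabinovich and Sinclair \cite{RRS}; see also \cite{CP}. Nothing similar is expected of general quadratic systems, whose simulation is PSPACE-hard \cite{ARV}.

Section \ref{model} recalls the model. Section \ref{fluid} states the main theorem and reduces it to a bound on the linearised ODE, which is proved in Section \ref{linear}. Section \ref{example} gives lower bounds on the size of the swarm, and Section \ref{final} lists some open problems.

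\section{The stochastic model}\label{model}

\subsection{Interactions}
Let $F=\{1,\dots,n\}$ and let $\PP$ be the set of its subsets. The label of a peer is the set of chunks it holds. We write $A\not\sim B$ if neither of $A,B$ contains the other. Fix $\alpha\in\R_+^\PP$, $\beta>0$, $\gamma,\delta\ge0$ and a real number $N\ge1$. The chain $X_t=(X^A_t)_{A\in\PP}$ of \cite{KKS} counts the peers of each label, and moves as follows.
\begin{enumerate}
\item {\bf Download:} for each pair of peers with labels $A\subsetneq B$, at rate $\beta/N$, the first copies a uniformly chosen chunk of $B\setminus A$.
\item {\bf Swap:} for each pair with labels $A\not\sim B$, at rate $\gamma/N$, the first copies a uniform chunk of $B\setminus A$ and the second an independent uniform chunk of $A\setminus B$.
\item {\bf Arrival and departure:} peers labelled $A$ arrive at rate $N\alpha^A$, and each seed leaves at rate $\delta$.
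\end{enumerate}
The network is \emph{conservative} if $\alpha=0$ and $\delta=0$. We put $Y_t=X_t/N$ and $\kappa=\max(\beta,\gamma)$.

\subsection{Notation}
The unit vectors of $\R^\PP$ are denoted by $e_A$. We write $|y|=\sum_A|y^A|$, $\ip fy=\sum_Af(A)y^A$ and $A+j=A\cup\{j\}$. An \emph{observable} is a function $f:\PP\to[-1,1]$. A vector $y$ is \emph{balanced} if $y^A$ depends only on $|A|$. The letter $C$ denotes absolute constants, which may change from line to line.

\subsection{Rates and the ODE}
Let $c(A,B)$ equal $\beta$ if $A\subsetneq B$, $\gamma$ if $A\not\sim B$, and $0$ otherwise. For $j\notin A$ define
\[
r_{A,j}(y)=\sum_{B\ni j}\frac{c(A,B)}{|B\setminus A|}\,y^B,
\qquad
Q(x,y)=\sum_A\sum_{j\notin A}x^A\,r_{A,j}(y)\,(e_{A+j}-e_A).
\]
An $A$-peer gains chunk $j$ at rate $r_{A,j}(Y_t)$. The drift of $Y$ is $v(Y_t)$ (see the Appendix), where
\begin{equation}\label{v}
v(x)=\alpha+Q(x,x)-\delta x^Fe_F .
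\end{equation}
Let $x_t$ solve $\dot x=v(x)$ with $x_0\in\R_+^\PP$. The field is polynomial, the orthant is invariant and $\frac d{dt}|x_t|\le|\alpha|$, so the solution is unique and global.

We measure the effect of a vector $y$ on the rates by the seminorms
\[
|y|_A=\sum_{j\notin A}|r_{A,j}(y)|,\qquad \|y\|_*=\kappa^{-1}\max_A|y|_A .
\]
From the definitions,
\begin{equation}\label{Qbound}
\|y\|_*\le|y|,\qquad |Q(x,y)|\le2\sum_{A\ne F}|x^A|\,|y|_A\le2\kappa|x|\,\|y\|_* .
\end{equation}
Choosing $A$ and a sign for each $j\notin A$, we also see that
\begin{equation}\label{family}
\|y\|_*=\max_{h\in\HH}\ip hy\quad\text{for a family $\HH$ of at most $3^n$ observables.}
\end{equation}

\section{Macroscopic description: fluid limit with many chunks}\label{fluid}

Fix $T>0$. We normalise so that
\begin{equation}\label{norm}
|x_0|+|\alpha|T\le1,
\end{equation}
and hence $|x_t|\le1$ on $[0,T]$. This loses no generality. If the left side equals $m>1$, replacing $(N,\alpha,\beta,\gamma,x)$ by $(mN,\alpha/m,m\beta,m\gamma,x/m)$ leaves the chain unchanged.

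We assume that the number of initial peers is deterministic and that their labels are independent, not necessarily with the same law. Deterministic initial states are included. We also assume that
\[
\eta:=|\E Y_0-x_0|\le1 .
\]
Set $\xi_t=Y_t-x_t$ and
\[
\Lambda=1+(\kappa+\delta)T,\qquad D=n+\Lambda,\qquad
w=\min_{t\le T}x^F_t,\qquad \sigma=\frac{\kappa}{\beta w}\ge1 .
\]
Since $\dot x^F\ge\alpha^F-\delta x^F$, we have $w\ge x_0^Fe^{-\delta T}$, and $w\ge\min(x^F_0,\alpha^F/\delta)$ if $\delta>0$. In a conservative network, $w=x_0^F$ for every $T$.

\begin{theorem}\label{main}
There is an absolute constant $C$ for which the following holds. Let $\Gamma$ be any applicable one of
\[
\Gamma=\begin{cases}
\Lambda^5e^{4\kappa T}&\text{in all cases},\\
\exp(C\sigma D^{4/5}\log D)&\text{if } w>0,\\
D^{C\sigma^2}&\text{if $w>0$ and $x_0$, $\alpha$ are balanced}.
\end{cases}
\]
\begin{enumerate}
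\item[(a)] For every observable $f$ and $n\le p\le N/3$, with probability at least $1-6e^{-p}$,
\[
\sup_{t\le T}|\ip f{\xi_t}|\le C\Gamma\big(\eta+\sqrt{p/N}\big).
\]
\item[(b)] For $n+\log N\le p\le N/3$, with probability at least $1-6e^{-p}$,
\[
\sup_{t\le T}|\xi_t|\le C\sqrt{2^n/N}+C\Gamma\big(\eta+\sqrt{p/N}\big).
\]
\item[(c)] If the network is conservative and $x_0^F>0$, then (a) and (b) hold with suprema over all $t\ge0$, where $\Gamma$ is evaluated at $T=2\sigma(n+\log N)/\kappa$.
\end{enumerate}
\end{theorem}

When all parameters other than $N$ are fixed and $\eta\to0$, part (b) with the first value of $\Gamma$ gives the limit theorem of \cite{KKS}. The other two values allow $n$ to grow.

\begin{corollary}\label{cor}
Consider a sequence of networks as above with $N\to\infty$, in which all parameters may depend on $N$. Suppose that $\sigma\le\sigma_0$ for a constant $\sigma_0$, and that $\eta=O(N^{-1/2})$. Suppose also that either $(\kappa+\delta)T=O(n)$, or the networks are conservative and $T=\infty$.
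\begin{enumerate}
\item[(i)] If $N/2^n\to\infty$, then $\sup_{t\le T}|\xi_t|\to0$ in probability.
\item[(ii)] If $\log N/(n^{4/5}\log 2n)\to\infty$, then $\sup_{t\le T}|\ip{f_N}{\xi_t}|\to0$ in probability for every sequence of observables $f_N$.
\item[(iii)] If $x_0$ and $\alpha$ are balanced, the conclusion of (ii) holds whenever $N\ge n^{C'\sigma_0^2}$, where $C'$ is an absolute constant.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $p=n+\log N$, so that $D=O(p)$. In cases (i) and (ii), $\Gamma\sqrt p=N^{o(1)}$. In case (iii), $\Gamma\sqrt p=O(N^{1/4})$ if $C'$ is large enough.
\end{proof}

\subsection{Reduction to the linearised ODE}
Split the derivative of $v$ along the solution as
\[
v'(x_t)y=L_ty+Q(x_t,y),\qquad L_ty:=Q(y,x_t)-\delta y^Fe_F .
\]
Let $P_{s,t}$ and $S_{s,t}$ be the solution operators, from time $s$ to time $t$, of $\dot y=L_ty$ and $\dot y=v'(x_t)y$. The first describes a \emph{tagged peer}, who moves from $A$ to $A+j$ at rate $r_{A,j}(x_t)$ and is removed from $F$ at rate $\delta$. Thus $|P_{s,t}y|\le|y|$, and
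\begin{equation}\label{xrep}
x_t=P_{0,t}x_0+\int_0^tP_{s,t}\alpha\,ds .
\end{equation}
A solution $y_t=S_{s,t}y_s$ of the second equation satisfies
\begin{equation}\label{duhamel}
y_t=P_{s,t}y_s+\int_s^tP_{u,t}Q(x_u,y_u)\,du .
\end{equation}
Define
\[
K=\max\{|S_{s,t}y|:\ 0\le s\le t\le T,\ |y|=1\}\ge1 .
\]

\begin{proposition}\label{transfer}
Parts (a) and (b) of Theorem \ref{main} hold with $\Gamma=K^2\Lambda^5$, with exceptional probabilities at most $2e^{-p}$ and $4e^{-p}$ respectively.
\end{proposition}

Linearisation is a standard route to such estimates; see \cite{MM,Norris}. The difficulty here is that $|\xi_t|$ need not be small when $N<2^n$. We therefore subtract a stochastic convolution, a device familiar from \cite{DPD}. The convolution is small on each observable, and the remainder is small in norm.

\begin{proof}
\emph{Step 1: the noise.} Let $\tau$ be the time of arrival number $\lceil2N\rceil$, and let $\Omega=\{\tau>T\}$. By \eqref{norm}, $\Prob(\Omega^c)\le(e/4)^N\le e^{-p}$. Up to time $\tau$ we have $|Y_t|\le5$, and the total jump rate is at most $N(|\alpha|+25\kappa+5\delta)\le25N\Lambda/T$. Each jump of $Y$ has norm at most $4/N$.

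Let $M$ be the martingale $Y_t-Y_0-\int_0^tv(Y_s)ds$ stopped at $\tau$. For deterministic observables $f_s$, the martingale $\int_0^t\ip{f_s}{dM_s}$ has jumps at most $a=4/N$ and predictable variation at most $V=400\Lambda/N$. By Bernstein's inequality for martingales \cite[Appendix B]{SW}, the supremum of its modulus exceeds $u$ with probability at most $2\exp(-u^2/(2V+2au))$. Write $\|\cdot\|_p$ for the $L^p$ norm and $b=\eta+\sqrt{\Lambda p/N}$. Integrating this tail, and using Hoeffding's inequality for the initial labels, we get
\begin{equation}\label{noise}
\Big\|\sup_{t\le T}\Big|\int_0^t\ip{f_s}{dM_s}\Big|\Big\|_p\le Cb,
\qquad \|\ip f{\xi_0}\|_p\le Cb .
\end{equation}
Define
\[
G_t=P_{0,t}\xi_0+\int_0^tP_{s,t}\,dM_s,\qquad
Z_t=S_{0,t}\xi_0+\int_0^tS_{s,t}\,dM_s .
\]
For each fixed $t\le T$ and each observable $f$, \eqref{noise} gives
\begin{equation}\label{GZ}
\|\ip f{G_t}\|_p\le Cb,\qquad \|\ip f{Z_t}\|_p\le CKb .
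\end{equation}

\emph{Step 2: the error in the rates.} Let $I_t=\kappa\int_0^t\|\xi_s\|_*ds$. On $\Omega$ we have $|\xi_t|\le6$, so $I_T\le6\Lambda$, and
\begin{equation}\label{xi}
d\xi_t=\big[L_t\xi_t+Q(Y_t,\xi_t)\big]dt+dM_t
=\big[v'(x_t)\xi_t+Q(\xi_t,\xi_t)\big]dt+dM_t .
\end{equation}
By the first form and \eqref{Qbound}, the remainder $R_t=\xi_t-G_t$ satisfies
\begin{equation}\label{R}
|R_t|\le\int_0^t|Q(Y_s,\xi_s)|\,ds\le10I_t\quad\text{on }\Omega .
\end{equation}
By the second form, $\xi_t=Z_t+\int_0^tS_{s,t}Q(\xi_s,\xi_s)ds$. Substituting
\[
Q(\xi,\xi)=\sum_B\xi^BQ(G,e_B)+Q(R,\xi)
\]
and using \eqref{Qbound} and \eqref{R}, we obtain on $\Omega$
\[
\|\xi_t\|_*\le W_t+20K\int_0^tI_s\,dI_s=W_t+10KI_t^2,
\]
where
\[
W_t=\|Z_t\|_*+6\int_0^t\max_B\|S_{s,t}Q(G_s,e_B)\|_*\,ds .
\]
For $h\in\HH$ and $B\in\PP$, the map $y\mapsto\ip h{S_{s,t}Q(y,e_B)}$ is a deterministic linear form with coefficients bounded by $2\kappa K$. There are at most $6^n$ such forms, and taking their maximum costs a factor of at most $6^{n/p}\le6$ in $L^p$. So \eqref{family} and \eqref{GZ} give $\|W_t\|_p\le CK\Lambda b$. With $J=\kappa\int_0^TW_tdt$, it follows that
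\[
\|J\|_p\le CK\Lambda^2b,\qquad I_t\le J+10K\Lambda I_t^2\quad\text{on $\Omega$, for }t\le T .
\]
If $40K\Lambda J<1$, the corresponding quadratic has two distinct roots, the smaller being at most $2J$. Since $I$ is continuous and $I_0=0$, we get $I_T\le2J$. Otherwise, $I_T\le6\Lambda\le240K\Lambda^2J$. Hence
\begin{equation}\label{I}
\|I_T\1_\Omega\|_p\le CK^2\Lambda^4b .
\end{equation}

\emph{Step 3: observables.} We have $G_t=\xi_0+M_t+\int_0^tL_sG_sds$ and $|L_sy|\le(2\kappa+\delta)|y|$. By \eqref{noise} and \eqref{GZ}, $\|\sup_{t\le T}|\ip f{G_t}|\|_p\le C\Lambda b$. Together with \eqref{R} and \eqref{I}, this bounds the $L^p$ norm of $\1_\Omega\sup_{t\le T}|\ip f{\xi_t}|$ by $CK^2\Lambda^4b$. A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. This proves (a).

\emph{Step 4: the norm at a fixed time.} To keep $\Gamma$ out of the first term of (b), we use an exponential supermartingale. Fix $t\le T$, an observable $f$ and $\lambda\in(0,1/2]$. For $s\le t$, put
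\[
f_s(A)=\ip f{P_{s,t}e_A},\qquad u_s=1+\lambda f_s,\qquad
\mathcal E_s=\prod_Au_s(A)^{X^A_s/2}.
\]
Then $|f_s|\le1$ and
\[
\partial_sf_s(A)=-\sum_{j\notin A}r_{A,j}(x_s)\big(f_s(A+j)-f_s(A)\big)+\delta f_s(F)\1(A=F).
\]
Each peer affected by a jump multiplies $\mathcal E$ by $\sqrt q$. Here $q$ equals $u_s(A+j)/u_s(A)$ for a gain of a chunk, $u_s(A)$ for an arrival, and $1/u_s(F)$ for a departure. A jump affects at most two peers, and $\sqrt{qq'}-1\le\frac12(q-1)+\frac12(q'-1)$. The terms containing $\delta$ cancel, so the drift of $\mathcal E_s$ is at most
\[
\frac{N\lambda}2\,\mathcal E_s\Big[\ip{f_s}\alpha+\sum_A\sum_{j\notin A}Y^A_s\,r_{A,j}(\xi_s)\frac{f_s(A+j)-f_s(A)}{u_s(A)}\Big]
\le\frac{N\lambda}2\,\mathcal E_s\,d_s,
\]
where $d_s=\ip{f_s}\alpha+4\kappa|Y_s|\|\xi_s\|_*$. Thus $\mathcal E_s\exp(-\frac{N\lambda}2\int_0^sd_u\,du)$ is a nonnegative local supermartingale, and hence a supermartingale.

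By independence of the initial labels, $\E\mathcal E_0\le\exp(\frac{N\lambda}2(\ip{f_0}{x_0}+\eta))$. Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, we have $\log\mathcal E_t\ge\frac{N\lambda}2(\ip f{Y_t}-\lambda|Y_t|)$. Using \eqref{xrep}, we conclude that
\[
\E\Big[\1_\Omega\exp\Big(\frac{N\lambda}2\big(\ip f{\xi_t}-\eta-20I_T-5\lambda\big)\Big)\Big]\le1 .
\]
Markov's inequality and a union bound over $f\in\{-1,1\}^\PP$ give
\begin{equation}\label{fixed}
\Prob\big(\Omega,\ |\xi_t|>\eta+20I_T+12\lambda\big)\le\exp(2^n-N\lambda^2).
\end{equation}
This also holds for $\lambda>1/2$, because the event is then empty.

\emph{Step 5: the norm at all times.} Divide $[0,T]$ into $\lceil N\rceil$ equal intervals. There are at most $e^{2p}$ endpoints. Apply \eqref{fixed} at each of them with $N\lambda^2=2^n+3p$; the total exceptional probability is at most $e^{-p}$. In one interval, $x$ moves by at most $2\Lambda/N$, and the number of jumps before $\tau$ is dominated by a Poisson variable of mean $25\Lambda$. This exceeds $50\Lambda+3p$ with probability at most $e^{-3p}$. So, on $\Omega$ and outside an event of probability $e^{-p}$, the process $\xi$ moves by at most $C(\Lambda+p)/N$ in every interval. Bounding $I_T$ by \eqref{I} and Markov's inequality proves (b).
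\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{Qbound}, \eqref{duhamel} and Gronwall's lemma, $K\le e^{2\kappa T}$. Parts (a) and (b) follow from Proposition \ref{transfer}, combined with this bound or with Propositions \ref{general} and \ref{balanced} below.

For (c), a tagged peer gains chunks at rate at least $\kappa/\sigma$ until it is a seed. Let $f(A)=\1(A\ne F)$ and let $\Pi$ be Poisson with mean $2(n+\log N)$. At the stated time $T$,
\[
\ip f{x_T}\le\Prob(\Pi<n)\le e^n\,\E e^{-\Pi}\le1/N .
\]
Seeds never change or leave. Therefore, for $t\ge T$,
\[
|\xi_t-\xi_T|\le2\ip f{x_T}+2\ip f{Y_T}\le4/N+2|\ip f{\xi_T}| .
\]
Proposition \ref{transfer} bounds the last term outside a further event of probability $2e^{-p}$.
\end{proof}

\paragraph{\em Comment:} The constant $K$ involves only the one trajectory $x_t$. This is why no symmetry is required of the chain itself in the balanced case.

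\section{Behaviour of the linearised ODE}\label{linear}

Throughout this section $w>0$. We change the unit of time so that $\kappa=1$. This leaves $K$, $\sigma$, $\Lambda$ and \eqref{norm} unchanged, and gives $T\le D$. Since $|x_t|\le1$, and since the seeds offer every chunk,
\begin{equation}\label{rates}
\sum_{j\notin A}r_{A,j}(x_t)\le1,\qquad r_{A,j}(x_t)\ge\frac1{\sigma(n-|A|)} .
\end{equation}
Call $|A|$ the level of $A$. The mass at level $k$ and the flux out of it are
\[
z_k=\sum_{|A|=k}x^A,\qquad
\phi_k=\sum_{|A|=k}x^A\sum_{j\notin A}r_{A,j}(x)\quad(k<n),\qquad \phi_n=\delta z_n .
\]
With $\phi_{-1}=0$ and $\alpha_k=\sum_{|A|=k}\alpha^A$, we have $\dot z_k=\alpha_k+\phi_{k-1}-\phi_k$. Summing over the levels up to $k$, and using \eqref{norm} and \eqref{rates}, we get
\begin{equation}\label{flux}
\int_0^T\phi_k\,dt\le1\quad(k\le n),\qquad z_k\le\sigma\phi_k\quad(k<n).
\end{equation}
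We write $H_n=\sum_{k=1}^n1/k\le C\log D$.

\subsection{Arbitrary initial states and arrivals}

\begin{proposition}\label{general}
If $w>0$, then $K\le\exp(C\sigma D^{4/5}\log D)$.
\end{proposition}

The seeds hand out random chunks, so two typical peers soon have many chunks to offer each other. A few extra chunks then make little difference to their exchanges. As a result, a perturbation feeds back on itself only weakly during a period of moderate length.

\begin{proof}
Let $d(A,B)=\min(|A\setminus B|,|B\setminus A|)$ and
\[
\theta(u,t)=\sum_{A,B\ne F}\frac{x^A_ux^B_t}{\sqrt{1+d(A,B)}} .
\]

\emph{Step 1: typical peers differ.} By \eqref{rates}, a tagged peer gains each missing chunk at rate at least $1/(\sigma n)$. We can therefore construct it using one independent Poisson clock of this rate for each chunk, together with additional jumps. Ignoring departure, after time $a$ its label contains a random set which includes each chunk independently with probability $q=1-e^{-a/(\sigma n)}$. Note that $1/q\le1+\sigma n/a$.

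A binomial variable $U$ with parameters $m\ge1$ and $q$ satisfies $\E(1+U)^{-1}\le1/(mq)$. So, for fixed $B\ne F$, Jensen's inequality bounds the mean of $(1+|A\setminus B|)^{-1/2}$ for this peer by $(1+\sqrt{\sigma n/a})/\sqrt{n-|B|}$. By \eqref{xrep} and \eqref{norm},
\[
\sum_A\frac{x^A_u}{\sqrt{1+|A\setminus B|}}\le\frac{g(u)}{\sqrt{n-|B|}},
\qquad g(u):=\min\big(\sqrt n,\ 1+2\sqrt{\sigma n/u}\big).
\]
The minimum with $\sqrt n$ is allowed because the left side is at most $1$. Put $h(t)=\sum_{k<n}z_k(t)/\sqrt{n-k}$. Then $h^2\le\sum_{k<n}z_k/(n-k)$, and \eqref{flux} gives
\begin{equation}\label{theta}
\theta(u,t)\le g(u)h(t)+g(t)h(u),\qquad
\int_0^Tg^2\le C\sigma D\log D,\qquad \int_0^Th^2\le\sigma H_n .
\end{equation}

\emph{Step 2: a few chunks matter little.} Let $A,B\ne F$ and $d=d(A,B)$. If $A'\supset A$ and $m=|A'\setminus A|$, then
\begin{equation}\label{local}
|e_{A'}-e_A|_B\le\frac{4m}{1+d}.
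\end{equation}
This is clear if $m=0$. It is also clear if $m\ge\max(1,d)$, since the left side is at most $2$. If $1\le m<d$, then $A\not\sim B$ and $A'\not\sim B$, and the left side equals $2\gamma(1-|A\setminus B|/|A'\setminus B|)\le2m/(d+m)$. For $A'=F$ we have $m\ge\max(1,d)$, so \eqref{local} remains true when $e_F$ is replaced by $0$. This covers a peer who has left.

Let $\ell\ge1$ and $0\le t-u\le\ell$. Between times $u$ and $t$, a tagged peer gains at most $\ell$ chunks on average. Applying \eqref{local} to peers started from $A$ and from $A+j$, we get
\begin{equation}\label{edge}
|P_{u,t}(e_{A+j}-e_A)|_B\le\min\Big(2,\frac{12\ell}{1+d}\Big)\le5\sqrt{\frac\ell{1+d}} .
\end{equation}

\emph{Step 3: growth over a block.} Let $y_t=S_{s,t}y_s$ on an interval $\mathcal B=[s,s']\subset[0,T]$ of length at most $\ell$. Insert \eqref{duhamel} into $Q(x_t,y_t)$. By \eqref{Qbound}, \eqref{edge} and $|y_u|_A\le|y_u|$,
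\[
|Q(x_t,y_t)|\le2|y_s|+10\sqrt\ell\int_s^t\theta(u,t)|y_u|\,du .
\]
Using \eqref{duhamel} again,
\[
|y_t|\le(1+2\ell)|y_s|+10\sqrt\ell\int_s^t\Big(\int_{\mathcal B}\theta(u,t')\,dt'\Big)|y_u|\,du .
\]
Gronwall's lemma, \eqref{theta} and the Cauchy--Schwarz inequality now give
\[
|y_{s'}|\le(1+2\ell)\,|y_s|\exp\Big\{20\,\ell^{3/2}\Big(\int_{\mathcal B}g^2\Big)^{1/2}\Big(\int_{\mathcal B}h^2\Big)^{1/2}\Big\}.
\]
Any subinterval of $[0,T]$ splits into at most $1+T/\ell$ such blocks. Multiplying the bounds, and applying Cauchy--Schwarz to the sum over the blocks, we obtain
\[
\log K\le(1+D/\ell)\log(1+2\ell)+C\sigma\ell^{3/2}\sqrt D\log D .
\]
Take $\ell=D^{1/5}$.
\end{proof}

\subsection{The balanced case}

\begin{proposition}\label{balanced}
If $w>0$ and $x_0$, $\alpha$ are balanced, then $K\le D^{C\sigma^2}$.
\end{proposition}

We first bound the average influence of one chunk. For $0\le l<n$ let
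\[
a_l=\frac1{l+1}+\frac1{n-l},\qquad\text{so that}\quad\sum_{l<n}a_l=2H_n .
\]

\begin{lemma}\label{influence}
Let $|B|=l$ and $i\notin B$. If $A$ is uniformly distributed on any one level, then $\E|e_{B+i}-e_B|_A\le2a_l$.
\end{lemma}

\begin{proof}
If $i\in A$, then $B$ and $B+i$ offer the same chunks to $A$. The rates can differ only if $A\setminus B=\{i\}$, and then by at most $1$ in total. By symmetry among the chunks outside $B$, this event has probability at most $1/(n-l)$.

If $i\notin A$, let $m=|(B+i)\setminus A|$. For $m=1$ the difference is at most $1$. For $m\ge2$ we have $c(A,B)=c(A,B+i)$, and the difference is $2c(A,B)/m$. In both cases it is at most $2/m$. By symmetry among the chunks of $B+i$, we have $\E[m^{-1};\,i\notin A]\le1/(l+1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{balanced}]
By uniqueness, $x_t$ is balanced. So $P_{s,t}$ and $S_{s,t}$ commute with permutations of the chunks. For a transposition $\pi$ of two chunks, call $y$ \emph{$\pi$-odd} if $y^{\pi A}=-y^A$ for all $A$.

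Each $e_B$ equals the uniform distribution on its level plus the average of $e_B-e_{B'}$ over $B'$ on that level. Each such difference is a sum of at most $n$ odd vectors of the form $e_A-e_{\pi A}$. It therefore suffices to bound $y_t=S_{s,t}y_s$ when $|y_s|=1$ and $y_s$ is either balanced or odd. By continuity we may take $s>0$. Write
\[
y_t=P_{s,t}y_s+\zeta_t,\qquad \dot\zeta=L_t\zeta+Q(x,y),\qquad \zeta_s=0 .
\]
The first term has norm at most $1$, and $\zeta_t$ has the same symmetry as $y_s$.

\paragraph{Case 1: balanced perturbations.} These act like a shift in time, which suggests comparing them with the fluxes. Let $c_{k,l}$ be the mean of $c(A,B)$ over $|A|=k$, $|B|=l$. Put $\rho_k=\sum_lc_{k,l}z_l$ for $k<n$, and $\rho_n=\delta$. Then $\phi_k=\rho_kz_k$. By Lemma \ref{influence}, $|c_{k,l+1}-c_{k,l}|\le2a_l$. For $U=(U_0,\dots,U_n)$ and $U_{-1}=0$, summation by parts gives
\begin{equation}\label{abel}
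\Big|\sum_{l=0}^nc_{k,l}(U_l-U_{l-1})\Big|\le\Psi(|U_0|,\dots,|U_n|),\qquad
\Psi(U):=U_n+2\sum_{l<n}a_lU_l .
\end{equation}

The partial sums $V_k=\sum_{|A|\le k}\zeta^A$ satisfy
\[
\dot V_k=\rho_k(V_{k-1}-V_k)-z_kq_k,
\]
where $q_k=\sum_{j\notin A}r_{A,j}(y)$ for any $A$ of level $k$, and $q_n=0$. By \eqref{abel}, $|q_k|\le1+\Psi(|V_0|,\dots,|V_n|)$. Thus $(|V_k|)_k$ is a subsolution of the linear system
\begin{equation}\label{coop}
\dot U_k=\rho_k(U_{k-1}-U_k)+\1(k<n)\,z_k\,\big(1+\Psi(U)\big).
\end{equation}
Its off-diagonal coefficients are nonnegative, so it obeys the comparison principle.

Let $\Theta=\Psi(\phi)$. By \eqref{flux}, $\int_0^T\Theta\le1+4H_n$. For $k<n$, \eqref{abel} gives $\dot\rho_k=\sum_lc_{k,l}(\alpha_l+\phi_{l-1}-\phi_l)\ge-\Theta$, while $\dot\rho_n=0$. Using \eqref{flux} again,
\[
\dot\phi_k\ge\rho_k(\phi_{k-1}-\phi_k)-\sigma\Theta\phi_k\qquad(0\le k\le n).
\]
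Let $\dot\omega=\sigma+2\sigma\Theta\omega$ with $\omega(s)=0$, and set $U_k=\omega\phi_k$. Then
\[
\dot U_k\ge\rho_k(U_{k-1}-U_k)+\sigma\phi_k\big(1+\Psi(U)\big),
\]
so $U$ is a supersolution of \eqref{coop}. Hence $|V_k|\le\omega\phi_k$. Since $\zeta$ is balanced and $\sum_k\phi_k\le1+\delta$,
\[
|\zeta_t|=\sum_k|V_k-V_{k-1}|\le2(1+\delta)\,\omega(t)\le2\sigma\Lambda\,e^{2\sigma(1+4H_n)}\le D^{C\sigma}.
\]

\paragraph{Case 2: $\pi$-odd perturbations.} Here we use the standard dissipation identity for the $\chi^2$ distance. Let $k_0$ be the lowest level charged by $x_0+\alpha$. Below $k_0$, both $x$ and $\zeta$ vanish. On the other levels $x^A_t>0$ for $t>0$, by \eqref{rates}, and we restrict all sums to these levels. Put
\[
f(A)=\frac{\zeta^A}{x^A},\qquad \chi_l=\sum_{|A|=l}x^Af(A)^2,\qquad \chi=\sum_l\chi_l,
\]
and write $\nabla_jf(A)=f(A+j)-f(A)$. Since $\dot x=L_tx+\alpha$, differentiation gives
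\[
\dot\chi=\sum_A\sum_{j\notin A}x^A\Big[2r_{A,j}(y)\nabla_jf(A)-r_{A,j}(x)(\nabla_jf(A))^2\Big]
-\delta x^Ff(F)^2-\ip{f^2}\alpha .
\]
Completing the square and using \eqref{rates}, we obtain
\begin{equation}\label{chi}
\dot\chi\le\sigma[y]^2,\qquad [y]^2:=\sum_Ax^A(n-|A|)\sum_{j\notin A}r_{A,j}(y)^2 .
\end{equation}
The map $[\,\cdot\,]$ is a seminorm, and $[P_{s,t}y_s]^2\le n$.

Let $\zeta_{(l)}$ be the restriction of $\zeta$ to level $l$. By oddness it vanishes for $l=0$ and $l=n$, and
\[
r_{A,j}(\zeta_{(l)})=\frac12\sum_{|B|=l}x^Bf(B)\,\Delta_{A,j}(B),\qquad
\Delta_{A,j}(B):=r_{A,j}(e_B-e_{\pi B}).
\]
Since $x$ is balanced, we have the two bounds
\[
\sum_{|B|=l}x^B|\Delta_{A,j}(B)|\le\frac{2z_l}{n-|A|},\qquad
\sum_A\sum_{j\notin A}x^A|\Delta_{A,j}(B)|\le4a_l\quad(|B|=l).
\]
The first holds because $\sum_{|B|=l}x^Br_{A,j}(e_B)=z_lc_{|A|,l}/(n-|A|)$. The second follows from Lemma \ref{influence}: if $\pi B\ne B$, then $B\cup\pi B$ is obtained from either set by adding one chunk. By Cauchy--Schwarz, the two bounds give $[\zeta_{(l)}]^2\le2a_lz_l\chi_l$. Consequently
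\[
[\zeta]^2\le\Big(\sum_{l<n}\sqrt{2a_lz_l\chi_l}\Big)^2\le2\chi\sum_{l<n}a_lz_l ,
\]
and \eqref{chi} yields
\[
\dot\chi\le2\sigma n+4\sigma\chi\sum_{l<n}a_lz_l .
\]
By \eqref{flux}, the last sum has integral at most $2\sigma H_n$ over $[0,T]$. Since $\chi(s)=0$,
\[
|\zeta_t|^2\le|x_t|\,\chi(t)\le2\sigma nT\,e^{8\sigma^2H_n}\le D^{C\sigma^2}.\qedhere
\]
\end{proof}

\section{An example: how large must the swarm be?}\label{example}

Take the conservative network with $\beta=\gamma=1$ in which half the peers start as seeds and half start with nothing. Thus $N$ is even and $Y_0=x_0=\frac12(e_\varnothing+e_F)$. The data are balanced, $\sigma=2$ and $\eta=0$. Let $T=n/2$.

\begin{theorem}\label{sharp}
In this network let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $N=O(2^n)$, there is $\varepsilon>0$ such that $\sup_{t\le T}|\xi_t|\ge\varepsilon$ surely, for all large $n$.
\item[(b)] If $N=O(\sqrt n)$ and $f(A)=\1(|A|\le n/2)$, then $\ip f{\xi_T}$ does not tend to $0$ in probability.
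\end{enumerate}
\end{theorem}

\begin{proof}
We have $x_t=\frac12e_F+\frac12P_{0,t}e_\varnothing$. Let $\nu_t$ be the level of a tagged peer started from $\varnothing$. It leaves level $k<n$ at rate
\[
\rho_k(t)=1-\sum_{l\le k}z_l(t)\binom kl\Big/\binom nl\ \in[\tfrac12,1].
\]
So $\nu_t$ dominates the minimum of $n$ and a Poisson variable of mean $t/2$. For $k\le3n/4$, it follows that
\[
1-\rho_k(t)\le\sum_{l<n}z_l(t)(3/4)^l\le e^{-t/8}.
\]
Construct $\nu$ by thinning a unit rate Poisson process $\Pi$. With probability tending to one, $\Pi_T\le3n/4$ and no point in $[\log n,T]$ is rejected. On this event, $\nu_t=\nu_{\log n}+(\Pi_t-\Pi_{\log n})$ for $\log n\le t\le T$. Both $\nu_{\log n}$ and $\Pi_{\log n}$ are $O(\log n)$ in probability, and are independent of the increment in parentheses. Shifting a Poisson law with mean of order $n$ by $o(\sqrt n)$ changes it by $o(1)$ in total variation. Hence, if $t\le T$ and $t/n\to1/2$,
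\begin{equation}\label{poisson}
\sum_k|\Prob(\nu_t=k)-\Prob(\Pi_t=k)|\to0 .
\end{equation}

(a) Let $t=n/2-b\sqrt n$, where $b>0$ is a constant. For $A$ in $\mathscr A=\{A:\ n/2\le|A|\le n/2+\sqrt n\}$, put
\[
y^A=\tfrac12\,\Prob(\Pi_t=|A|)\Big/\binom n{|A|}.
\]
By Stirling's formula, $y^A\le Ce^{-b^2}2^{-n}$ for large $n$. Choose $b$ so that $Ny^A\le1/2$. Since $NY^A_t$ is an integer, $|Y^A_t-y^A|\ge y^A$. By \eqref{poisson}, $|\xi_t|\ge\sum_{A\in\mathscr A}y^A-o(1)$. The sum has a positive limit, by the central limit theorem.

(b) By \eqref{poisson}, $\ip f{x_T}\to1/4$. In the chain, a peer has $N-1$ possible partners, so it gains chunks at rate at most $1-1/N$. Thus
\[
\E\ip f{Y_T}\ge\tfrac12\,\Prob(\Pi_{T-T/N}\le T).
\]
Since $T/N$ is at least a constant times $\sqrt n$, the lower limit of the right side exceeds $1/4$. The variables $\ip f{\xi_T}$ are bounded, so they cannot tend to $0$ in probability.
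\end{proof}

Together with Corollary \ref{cor}, this shows that in the example the fluid limit holds in norm if and only if $N/2^n\to\infty$. For observables, the required size lies between $\sqrt n$ and a fixed power of $n$.

\section{Final remarks and open problems}\label{final}

\subsection{The role of the seeds}
Convergence on the whole half-line can fail if $x_0^F=0$. Start a conservative network with one seed and $N-1$ empty peers. The fluid limit stays at $e_\varnothing$, whereas $Y_t$ is eventually absorbed at $e_F$.

\subsection{Unbalanced data}
We do not claim that the exponent $4/5$ is optimal. We do not know whether a swarm of polynomial size suffices for observables when $\sigma$ is bounded but the data are not balanced.

\subsection{The best power}
The power in Corollary \ref{cor}(iii) depends on $\sigma_0$, and we have not optimised it. It would be interesting to know whether it can be made absolute, and whether $N\gg\sqrt n$ suffices for observables which depend only on the level.

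\appendix
\section{Identification of the drift}
Let $j\in B\setminus A$. If $A\subsetneq B$, then $A$-peers download $j$ from $B$-peers at total rate $\beta X^AX^B/(N|B\setminus A|)$. If $A\not\sim B$, a swap of $j$ against a given $i\in A\setminus B$ has rate $\gamma X^AX^B/(N|A\setminus B||B\setminus A|)$. Summing over $i$ and $B$, we find that $A$-peers gain $j$ at total rate $NY^Ar_{A,j}(Y)$. Each such gain adds $(e_{A+j}-e_A)/N$ to $Y$. Including arrivals and departures gives the drift \eqref{v}.

For $a\in A\cap B$, the number $c(A\setminus\{a\},B)$ is $\beta$ if $A\subset B$ and $\gamma$ otherwise. Hence
\[
Q(x,x)^A=-x^A\sum_Bc(A,B)x^B
+\sum_B\frac{\beta\1(A\subset B)+\gamma\1(A\not\subset B)}{1+|B\setminus A|}\,x^B\sum_{a\in A\cap B}x^{A\setminus\{a\}},
\]
so $v$ is the vector field of \cite{KKS}.

\end{document}
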